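\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}
\usepackage{braket}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cD}{\mathcal{D}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\Rus}{\widetilde{\mathcal{R}}_{\sigma,\mathcal{N}}}
\newcommand*{\eye}{{\mathbbm{1}}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\enq}{\end{equation}}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\supp}{\mathrm{supp}}
\newcommand*{\renyi}{R\'{e}nyi }

\begin{document}

\title{How far can Ruskai's non-linear map outperform a recovery channel?}
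\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix $\exp\{\log\sigma+\cN^\dag[\log\cN(\rho)-\log\cN(\sigma)]\}$ is a non-linear
reconstruction of a finite dimensional state $\rho$ from $\cN(\rho)$. Let $x$ be its squared
fidelity with $\rho$, and let $y$ be the squared fidelity achieved by the universal recovery channel.
We prove that $x\log(x/y)\leqslant(1-y)/e$. For tripartite states of unrestricted dimension, this
inequality describes the closure of the set of attainable pairs exactly, even when $y$ refers to the
best recovery channel. So the non-linear map can be exponentially more accurate than every channel,
but it cannot reduce the error $1-y$ by more than the factor $e/(e-1)$. We obtain the corresponding
exact trade-off for the sandwiched \renyi relative entropy of each order $\alpha\in(0,1)$.
The Fawzi--Renner bound is the limit $\alpha\to1$.
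\end{abstract}

\section{Introduction}

All Hilbert spaces below are finite dimensional and logarithms are natural. For a nonnegative matrix
$X$, we write $\Pi_X$ for its support projector, and $\log X$ and $X^z$ are taken to vanish on the
kernel of $X$. Let $\cN$ be a completely positive and trace preserving (cptp) map, $\sigma$ a
nonnegative matrix, and $\rho$ a density matrix with $\supp(\rho)\subseteq\supp(\sigma)$. With
$S(\rho\|\sigma)\equiv\tr\rho(\log\rho-\log\sigma)$, the relative entropy lost under $\cN$ is
\beq
\Delta\equiv S(\rho\|\sigma)-S[\cN(\rho)\|\cN(\sigma)].
\enq
We measure closeness by the fidelity $F(X,Y)\equiv\|\sqrt X\sqrt Y\|_1$ and by the sandwiched \renyi
relative entropy \cite{lennert,wwy} of order $\alpha\in(0,1)$,
\beq
S_\alpha(\rho\|X)\equiv\frac{\log Q_\alpha(\rho,X)}{\alpha-1},\qquad
Q_\alpha(\rho,X)\equiv\tr\left(X^{\frac{1-\alpha}{2\alpha}}\rho X^{\frac{1-\alpha}{2\alpha}}\right)^\alpha.
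\enq
In particular, $S_{1/2}=-2\log F$.

Two reconstructions of $\rho$ from $\cN(\rho)$ have been used to bound $\Delta$ from below. The first
comes from Ruskai's equality condition \cite{ruskai}. In the form given by Sharma \cite{sharma} for
nonnegative matrices, it is
\beq
\label{ruskai-map}
\Rus(\rho)\equiv\Pi_\rho\, e^{\Omega}\,\Pi_\rho,\qquad
\Omega\equiv\Pi_\rho\left\{\log\sigma+\cN^\dag[\log\cN(\rho)-\log\cN(\sigma)]\right\}\Pi_\rho.
\enq
Its trace is at most one \cite{datta-wilde,sharma}, and Sharma records the consequence
\beq
\label{nonlinear-bound}
\Delta\geqslant S_\alpha[\rho\|\Rus(\rho)]\geqslant0.
\enq
Earlier remainders of this kind are due to Carlen and Lieb \cite{carlen-lieb} and to Zhang and Wu
\cite{zhang-wu}.

The second reconstruction is physical. Put $\beta_0(t)\equiv\frac\pi2(\cosh\pi t+1)^{-1}$ and
\beq
\label{universal}
\cR_{\sigma,\cN}(\mu)\equiv\int_{-\infty}^\infty\beta_0(t)\,\sigma^{\frac{1+it}2}\,
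\cN^\dag\!\left[\cN(\sigma)^{-\frac{1+it}2}\,\mu\,\cN(\sigma)^{-\frac{1-it}2}\right]\sigma^{\frac{1-it}2}\,dt.
\enq
This map is cptp on the support of $\cN(\sigma)$ and sends $\cN(\sigma)$ to $\sigma$. Following Fawzi
and Renner \cite{fawzi-renner} and Wilde \cite{wilde}, Junge et al.\ \cite{junge} proved
\beq
\label{linear-bound}
\Delta\geqslant-2\log F\big(\rho,\cR_{\sigma,\cN}[\cN(\rho)]\big).
\enq
Sutter, Berta and Tomamichel \cite{sbt} replaced the right side by the measured relative entropy, and
Yang \cite{yang} has given an integral formula for the gap that remains.

Sharma points out that \eqref{nonlinear-bound} at $\alpha=1/2$ has the shape of \eqref{linear-bound},
and argues that the best remainder need not come from a cptp map, although a physical interpretation
calls for one. This suggests comparing the two remainders with each other rather than with $\Delta$.
If the non-linear map returns $\rho$ accurately, must some channel do so too, and how much accuracy
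can be lost?

The bounds just quoted do not decide this, because $\Delta$ can be large when the middle term of
\eqref{nonlinear-bound} is small. Rubboli, Arqand and Wilde \cite{raw} have recently studied
log-Euclidean \renyi conditional mutual informations, in which $\log\rho$ also enters the exponential,
along with recovery bounds. For $\alpha<1$ the log-Euclidean divergence is at least $S_\alpha$
\cite{mosonyi-ogawa}, so lower bounds on it do not pass to $S_\alpha$. We know of no earlier
treatment of the question, and we answer it as follows.
\begin{itemize}
\item For each $\alpha\in(0,1)$, the remainder in \eqref{nonlinear-bound} is at least an explicit
function $\Phi_\alpha$ of the squared fidelity in \eqref{linear-bound} (Theorem \ref{thm-bound}).
The function does not depend on the dimension, and $\alpha\to1$ gives back \eqref{linear-bound}.
\item When the dimension is unrestricted, $\Phi_\alpha$ is optimal at every point. This is so for
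tripartite states even against the best recovery channel (Theorem \ref{thm-region}), and for general
$\cN$ against every recovery channel that restores $\sigma$ and does not depend on $\rho$
(Theorem \ref{thm-universal}).
\end{itemize}

Three standard facts will be used. The first is H\"older's inequality
$\|KM\|_r\leqslant\|K\|_{r_1}\|M\|_{r_2}$, $1/r=1/r_1+1/r_2$, which holds for all positive Schatten
exponents \cite{bhatia}. It gives, in particular,
\beq
\label{trivial}
Q_\alpha(X,Y)\leqslant(\tr X)^\alpha(\tr Y)^{1-\alpha}
\enq
for nonnegative $X,Y$. The second is Alberti's formula \cite{alberti} for density matrices $\rho,Y$,
\beq
\label{alberti}
F(\rho,Y)^2=\inf\left\{\tr YW:\ W>0,\ \tr\rho W^{-1}=1\right\}.
\enq
The third is Hirschman's three-lines theorem \cite{hirschman} (see \cite[Theorem 3.1]{sbt}). If $g$ is
entire and bounded on $0\leqslant\mathrm{Re}\,z\leqslant1$, and $|g(it)|\leqslant1$ for real $t$, then
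for $\theta\in(0,1)$,
\beq
\label{hirschman}
\log|g(\theta)|\leqslant\theta\int_{-\infty}^\infty\beta_\theta(t)\log|g(1+it)|\,dt,\qquad
\beta_\theta(t)\equiv\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)}.
\enq
The $\beta_\theta$ are probability densities, and they converge to $\beta_0$ in $L^1$ as
$\theta\downarrow0$.

\section{Main results}

We first prove the inequality and then show that it cannot be improved. The lemmata behind the
inequality are in Appendix \ref{lemmata}, and the states behind its optimality are built in Appendix
\ref{fermions}. The binary relative entropy is denoted by
$d(p\|y)\equiv p\log\frac py+(1-p)\log\frac{1-p}{1-y}$.

\begin{definition}
For $\alpha\in(0,1)$ and $y\in(0,1]$, let
\beq
\label{phi}
\kappa\equiv\frac{\alpha}{1-\alpha},\qquad
\Phi_\alpha(y)\equiv\min_{0<p\leqslant1}\left[d(p\|y)-\kappa\log p\right].
\enq
\end{definition}

\begin{theorem}[From the non-linear map to a channel]
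\label{thm-bound}
Let $\cN$ be cptp, $\sigma$ nonnegative, and $\rho$ a density matrix with
$\supp(\rho)\subseteq\supp(\sigma)$. Put $X\equiv\Rus(\rho)$, $Y\equiv\cR_{\sigma,\cN}[\cN(\rho)]$ and
$y\equiv F(\rho,Y)^2$. For every $\alpha\in(0,1)$ and every Hermitian $H>-\kappa\eye$,
\beq
\label{variational}
S_\alpha(\rho\|X)\geqslant-\kappa\log\tr\rho\left(\eye+H/\kappa\right)^{-1}-\log\tr Ye^H.
\enq
Moreover, $y>0$ and
\beq
\label{main}
S_\alpha(\rho\|X)\geqslant\Phi_\alpha(y).
\enq
\end{theorem}

\begin{proof}
Let $\Pi\equiv\Pi_\rho=\Pi_X$ and $Z\equiv\eye+H/\kappa>0$. Since
$\frac1{2\alpha}=\frac12+\frac1{2\kappa}$, we have
\begin{align}
e^{-S_\alpha(\rho\|X)}
&=\big\|\rho^{1/2}Z^{-1/2}\,Z^{1/2}X^{\frac1{2\kappa}}\big\|_{2\alpha}^{2\kappa}\\
&\leqslant\left(\tr\rho Z^{-1}\right)^\kappa\,\tr\big(X^{\frac1{2\kappa}}ZX^{\frac1{2\kappa}}\big)^\kappa\\
&\leqslant\left(\tr\rho Z^{-1}\right)^\kappa\,\tr\Pi\exp(\Omega+\Pi H\Pi)\\
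&\leqslant\left(\tr\rho Z^{-1}\right)^\kappa\,\tr Ye^H.
\end{align}
The first inequality is H\"older's. For the second, apply Lemma \ref{lem-eigen} on the range of $\Pi$
to $X^{1/\kappa}$ and $\Pi Z\Pi$, raise the eigenvalues to the power $\kappa$, and add them. The third
is Lemma \ref{lem-weighted}. This proves \eqref{variational}.

Now take $w>0$ and a matrix $W>0$ with $\tr\rho W^{-1}=1$. Put $b\equiv e^w-1$ and choose
\beq
H=\log(\eye+bW)-\kappa\eye.
\enq
Then $(\eye+H/\kappa)^{-1}=\kappa f(W^{-1})$, where
\beq
f(r)\equiv\frac1{\log(1+b/r)}=\frac1b\int_0^1r^{1-t}(r+b)^t\,dt.
\enq
The integrand is a weighted geometric mean of two affine functions of $r$, so $f$ is concave.
Jensen's inequality for the spectral distribution of $W^{-1}$ in the state $\rho$ gives
$\tr\rho f(W^{-1})\leqslant f(1)=1/w$. Since $\tr Y=1$, we also have
$\tr Ye^H=e^{-\kappa}(1+b\,\tr YW)$. We insert both into \eqref{variational} and optimize over $W$
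with \eqref{alberti}, obtaining
\beq
\label{for-each-w}
S_\alpha(\rho\|X)\geqslant\kappa\log\frac{ew}\kappa-\log(1-y+ye^w).
\enq
The left side is finite because $\rho$ and $X$ have the same support. Letting $w\to\infty$ therefore
excludes $y=0$. By Lemma \ref{lem-phi}, the maximum of the right side over $w$ is $\Phi_\alpha(y)$.
\end{proof}

For a strictly positive density matrix $\rho=\rho^{ABC}$, take $\sigma=\eye^A\otimes\rho^{BC}$ and
$\cN=\mathrm{Tr}_C$. Then $\Delta$ is the conditional mutual information, and $\Rus(\rho)$ becomes
\beq
\widetilde\rho\equiv\exp\left(\log\rho^{AB}+\log\rho^{BC}-\log\rho^B\right).
\enq
The fidelity of recovery \cite{seshadreesan-wilde} is
\beq
y^*(\rho)\equiv\max_{\cR^{B\to BC}\ \mathrm{cptp}}F\big[\rho^{ABC},\cR^{B\to BC}(\rho^{AB})\big]^2,
\enq
where the channel may depend on all of $\rho^{ABC}$.

\begin{theorem}[The exact region]
\label{thm-region}
Fix $\alpha\in(0,1)$, and let $\rho$ range over the strictly positive tripartite density matrices of
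all finite dimensions. The closure in $\mathbb R^2$ of the set of pairs
$\big(y^*(\rho),S_\alpha(\rho\|\widetilde\rho)\big)$ is
\beq
\label{region}
\left\{(y,s):\ 0<y\leqslant1,\ s\geqslant\Phi_\alpha(y)\right\}.
\enq
\end{theorem}

\begin{theorem}[No better universal channel]
\label{thm-universal}
Let $\alpha,y\in(0,1)$ and $\varepsilon>0$. There are a dephasing channel $\cN$ and a strictly positive
density matrix $\sigma$ with the following property. For every cptp map $\cR$ with
$\cR[\cN(\sigma)]=\sigma$, some strictly positive density matrix $\rho$ satisfies
\beq
S_\alpha[\rho\|\Rus(\rho)]\leqslant\Phi_\alpha(y)+\varepsilon,\qquad
F\big(\rho,\cR[\cN(\rho)]\big)^2\leqslant y+\varepsilon.
\enq
\end{theorem}

Both proofs use one family of states. Fix $\alpha,y\in(0,1)$, a rational $p\in(0,1)$ and an integer
$L\geqslant2$, and put
\beq
\label{q}
q\equiv p^\alpha e^{-(1-\alpha)d(p\|y)},\qquad\text{so that}\qquad
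\frac{\log q}{\alpha-1}=d(p\|y)-\kappa\log p.
\enq
Below, $n\to\infty$ through integers for which $pn$ is an integer, and $o(1)$ refers to this limit.
The constant in $O(1/L)$ depends only on $p$ and $y$. The operator norm is $\|\cdot\|$.

\begin{lemma}
\label{lem-family}
For each large $n$, there are a Hilbert space $\cH$ of some dimension $D$, a map $\cD$ that dephases
in an orthonormal basis of $\cH$, a projector $P$ with $\cD(P)=p\eye$, and a finite family of strictly
positive density matrices $\rho_a$ with the following properties. Put
\beq
G\equiv\frac yp\,P+\frac{1-y}{1-p}\,(\eye-P),\qquad\sigma\equiv\frac GD,\qquad
h(t)\equiv\Big(1-\frac1n\Big)\frac ty+\frac1n.
\enq
Then, uniformly in $a$:
\begin{enumerate}
\item[(a)] $\tr P\rho_a\geqslant1-1/n$, and the uniform average of the $\rho_a$ is $\sigma h(P)$.
\item[(b)] $F\big[\rho_a,G^{1/2}\cD(\rho_a)G^{1/2}\big]\geqslant(1-1/L)\sqrt y-o(1)$.
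\item[(c)] If $G'>0$ is a linear combination of $P$ and $\eye$ with $\|G'-G\|=o(1)$, then
\beq
Q_\alpha\big(\rho_a,\exp[\log G'+\log\cD(\rho_a)]\big)=q+O(1/L)+o(1).
\enq
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix \ref{fermions}. The identity $\cD(P)=p\eye$ implies
\beq
\label{flat}
\cD(G)=\eye,\qquad\cD(\sigma)=\cD[\sigma h(P)]=\eye/D,\qquad\tr P\sigma=y.
\enq

\begin{proof}[Proof of Theorem \ref{thm-universal}]
Choose a rational $p\in(0,1)$ with $d(p\|y)-\kappa\log p<\Phi_\alpha(y)+\varepsilon$, and take
$\cN=\cD$ and $\sigma$ from Lemma \ref{lem-family}. By \eqref{flat},
$\Rus(\rho_a)=\exp[\log G+\log\cD(\rho_a)]$. Hence, by (c) and \eqref{q}, every $\rho_a$ satisfies the
first inequality once $L$, and then $n$, are large enough.

By (a) and \eqref{flat}, the average over $a$ of $\tr P\cR[\cD(\rho_a)]$ is $\tr P\sigma=y$. Pick an
$a$ for which this trace is at most $y$. The fidelity does not decrease under the measurement
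$\{P,\eye-P\}$, so $F(\rho_a,\cR[\cD(\rho_a)])\leqslant\sqrt y+n^{-1/2}$. For large $n$, chosen
independently of $\cR$, this gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-region}]
In the tripartite case, \eqref{universal} acts as the identity on $A$, so it competes in the maximum
defining $y^*$. By Lemma \ref{lem-phi}, $\Phi_\alpha$ is decreasing and \eqref{region} is closed.
Theorem \ref{thm-bound} thus shows that the closure lies in \eqref{region}.

For the converse, it suffices to approach the point $(y,\,d(p\|y)-\kappa\log p)$ for $y\in(0,1)$ and
rational $p\in(0,1)$. These points are dense in \eqref{region}, because the second coordinate is
continuous in $p$ and diverges as $p\downarrow0$, and $\Phi_\alpha(y)\to0$ as $y\uparrow1$.
A recovery channel is now under no obligation to restore $\sigma$. We make up for this by hiding
$\rho_a$ among copies of $\sigma$, at a position known only to $A$.

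\emph{The state.} Use Lemma \ref{lem-family}. Let $\rho_{i,a}$ be the product state on
$\cH^{\otimes n}$ with $\rho_a$ in position $i$ and $\sigma$ elsewhere. Let $B$ and $C$ be copies of
$\cH^{\otimes n}$, and let $V\ket{\mathbf j}=\ket{\mathbf j}^B\ket{\mathbf j}^C$ be the isometric
extension of $\cD^{\otimes n}$, where $\ket{\mathbf j}$ runs over the product dephasing basis.
Let $\pi$ be the maximally mixed state on the range of $\eye-VV^\dag$. Writing $\mathbb E$ for the
uniform average, define for $\eta\in(0,1)$ the strictly positive state
\beq
\rho_\eta\equiv\mathbb E_{i,a}\,\ketbra{i,a}^A\otimes\left[(1-\eta)V\rho_{i,a}V^\dag+\eta\pi\right].
\enq
Let $P_i$ denote $P$ acting in position $i$, and let $\bar P\equiv\frac1n\sum_iP_i$. Since $h$ is
affine, (a) gives
\beq
\Sigma\equiv\mathbb E_{i,a}\,\rho_{i,a}=\sigma^{\otimes n}h(\bar P).
\enq
Thus $\rho_\eta^{BC}=(1-\eta)V\Sigma V^\dag+\eta\pi$, and $\rho_\eta^B=\eye/D^n$ by \eqref{flat}.
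The matrix $\rho_\eta^{AB}$ is diagonal and has a strictly positive limit as $\eta\downarrow0$.
A diagonal $K$ on $B$ satisfies $(K\otimes\eye^C)V=VK$. So all three marginals commute with $VV^\dag$,
and $\widetilde\rho_\eta$ tends to
\beq
\widetilde\rho_0\equiv\mathbb E_{i,a}\,\ketbra{i,a}^A\otimes
V\exp\big\{\log\Sigma+\log[D\,\cD(\rho_a)]_i\big\}V^\dag
\enq
as $\eta\downarrow0$, where the subscript $i$ again marks the position. In a fixed dimension,
$Q_\alpha$ and $y^*$ are continuous. We may therefore work with $\rho_0$ and $\widetilde\rho_0$.

\emph{The non-linear map.} Fix $i$ and $a$. In the positions other than $i$, choose a product
eigenbasis of $P$, which also diagonalizes $\sigma$. Suppose a vector of this basis has $r$ factors in
the range of $P$, and let $\lambda$ be its eigenvalue for $\sigma^{\otimes(n-1)}$. The corresponding
blocks of $\rho_{i,a}$ and of the exponential above are
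\beq
\lambda\rho_a\qquad\text{and}\qquad\lambda\exp[\log G_r+\log\cD(\rho_a)],\qquad
G_r\equiv G\,h\Big(\frac{r\eye+P}n\Big).
\enq
The function $Q_\alpha$ is additive over direct sums and jointly homogeneous of degree one. Hence
$Q_\alpha(\rho_0,\widetilde\rho_0)$ is the mean of
$Q_\alpha(\rho_a,\exp[\log G_r+\log\cD(\rho_a)])$ over uniform $a$ and binomial $r$ with parameters
$(n-1,y)$.

By Chebyshev's inequality, $|r/n-y|\leqslant n^{-1/3}$ with probability $1-o(1)$. For these $r$,
$\|G_r-G\|=o(1)$ uniformly, and (c) applies. For every $r$ we have $\|G_r\|\leqslant\|G\|/y$, so the
exponential has trace at most $\|G\|/y$. By \eqref{trivial}, the other values of $r$ contribute $o(1)$.
We conclude that
\beq
\label{Q-limit}
Q_\alpha(\rho_0,\widetilde\rho_0)=q+O(1/L)+o(1).
\enq

\emph{The best channel.} By \eqref{flat}, the map $\mu\mapsto G^{1/2}\cD(\mu)G^{1/2}$ is cptp and sends
$\eye/D$ to $\sigma$. Apply it in each position of $B$, and then apply $V$. By (b), this channel shows
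that
\beq
\label{y-lower}
\sqrt{y^*(\rho_0)}\geqslant(1-1/L)\sqrt y-o(1).
\enq
For the upper bound, let $T$ be the spectral projector of $\bar P$ for the eigenvalues not exceeding
$y+2n^{-1/3}$, and consider the projector
\beq
M\equiv\sum_{i,a}\ketbra{i,a}^A\otimes VP_iTV^\dag.
\enq
By (a) and the same Chebyshev estimate, $\tr M\rho_0=1-o(1)$. On the other hand, the blocks of $M$ do
not depend on $a$, and $\mathbb E_a\cD^{\otimes n}(\rho_{i,a})=\eye/D^n$ for each $i$. So every cptp
map $\cR^{B\to BC}$ obeys
\beq
\tr M\cR(\rho_0^{AB})=\tr\big[V\bar PTV^\dag\,\cR(\eye/D^n)\big]\leqslant y+2n^{-1/3}.
\enq
Measuring $\{M,\eye-M\}$ now yields
\beq
\label{y-upper}
\sqrt{y^*(\rho_0)}\leqslant\sqrt{y+2n^{-1/3}}+\sqrt{1-\tr M\rho_0}=\sqrt y+o(1).
\enq
Choose $L$ large, then $n$ large, and then $\eta$ small. By \eqref{q}, \eqref{Q-limit},
\eqref{y-lower} and \eqref{y-upper}, the pair belonging to $\rho_\eta$ comes arbitrarily close to the
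required point.
\end{proof}

\section{Discussion}

Consider first $\alpha=1/2$, and let $x\equiv F[\rho,\Rus(\rho)]^2$. Then \eqref{for-each-w} reads
$exw\leqslant1-y+ye^w$ for all $w>0$. This is automatic if $x\leqslant y/e$, and otherwise the most
restrictive choice is $w=1+\log(x/y)$. So \eqref{main} is equivalent to
\beq
\label{half}
x\log\frac xy\leqslant\frac{1-y}e.
\enq
The choice $w=1$, and \eqref{half} itself, give
\beq
1-y\leqslant\frac e{e-1}\,(1-x),\qquad y\geqslant x\,e^{-1/(ex)}.
\enq
By Theorem \ref{thm-region}, the first bound is asymptotically sharp as $x\to1$, and the second as
$x\to0$. For instance, there are tripartite states with $x>10^{-2}$ for which no channel reaches a
squared fidelity of $2\times10^{-18}$. The effect is quantum: for classical states and channels,
Jensen's inequality gives $\Rus(\rho)\leqslant\cR_{\sigma,\cN}[\cN(\rho)]$, and hence $x\leqslant y$.
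The region also contains points with $y$ near $1$ and $x$ near $0$. Either of the two remainders can
thus exceed the other by an arbitrary amount, but only the non-linear one controls the other.

For general $\alpha$, combining \eqref{nonlinear-bound}, \eqref{main} and Lemma \ref{lem-phi} gives
\beq
\Delta\ \geqslant\ S_\alpha[\rho\|\Rus(\rho)]\ \geqslant\ \Phi_\alpha(y)\ \geqslant\
-\log\left[y+(1-y)e^{-\kappa}\right].
\enq
Letting $\alpha\uparrow1$ gives \eqref{linear-bound}. The same limit in \eqref{variational} gives
$\Delta\geqslant\tr\rho H-\log\tr Ye^H$ for every Hermitian $H$, which is the variational form of the
measured relative entropy bound of Ref.\ \cite{sbt}. Theorem \ref{thm-bound} extends both to the
smaller quantities $S_\alpha$. In particular, it guarantees
$1-y\leqslant S_\alpha[\rho\|\Rus(\rho)]/(1-e^{-\kappa})$, with the best constant, however large
$\Delta$ may be. The limit $\alpha\uparrow1$ is not uniform, since $\Phi_\alpha(y)$ grows only like
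$\kappa\log\log(1/y)$ as $y\downarrow0$. By Theorem \ref{thm-region}, there are no $\alpha<1$ and $c>0$
for which $S_\alpha(\rho\|\widetilde\rho)\geqslant-c\log y^*(\rho)$ holds in all dimensions.

In Theorem \ref{thm-universal}, $\cR$ is chosen before $\rho$. One could instead allow any cptp $\cR$
with $\cR[\cN(\sigma)]=\sigma$, chosen with knowledge of $\rho$. We do not determine the optimal
function for that problem, but a qutrit shows that it is close to $\Phi_\alpha$. For $p,y\in(0,1)$ and
small $\theta>0$, take $\cN=\mathrm{Tr}$, the density matrix
$\sigma\propto\mathrm{diag}(y,1-y,e^{-1/\theta^3})$, and
\beq
\xi=\big(\sqrt p,\sqrt{1-p},0\big),\qquad
\xi'=\big(\sqrt{1-p}\cos\theta,-\sqrt p\cos\theta,\sin\theta\big).
\enq
Let $\Pi$ project onto their span, $\psi=\sqrt p\,\xi+\sqrt{1-p}\,\xi'$, and
$\rho=(1-\theta)\ketbra\psi+\theta\Pi/2$. The only admissible channel prepares $\sigma$, and
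$F(\rho,\sigma)^2\to y$ as $\theta\downarrow0$. Meanwhile $\bra{\xi'}\log\sigma\ket{\xi'}\to-\infty$
and the other entries of $\Pi(\log\sigma)\Pi$ converge, so $\Rus(\rho)\to y^p(1-y)^{1-p}\ketbra\xi$.
Hence $S_\alpha[\rho\|\Rus(\rho)]$ tends to $d(p\|y)-\kappa\log p$ plus the binary entropy of $p$.
Knowledge of $\rho$ can therefore raise the trade-off curve by at most $\log2$.

\section{Conclusions and Acknowledgements}

Closeness of $\rho$ to its image under Ruskai's map implies that a channel recovers $\rho$, and
$\Phi_\alpha$ is the exact dimension-free form of this implication for tripartite states and for
universal recovery channels. Our examples approach the boundary in growing dimension. We have not
studied the region in a fixed dimension.

Several ingredients come from earlier work. Lemma \ref{lem-weighted} is the four-matrix inequality of
Ref.\ \cite{sbt}, adapted to the definition \eqref{ruskai-map}. Its proof follows the interpolation
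method of Refs.\ \cite{wilde,junge,sbt}, and an almost identical scalar function appears in Ref.\
\cite{yang}. The H\"older step in Theorem \ref{thm-bound} is one half of the variational formula of
Frank and Lieb \cite{frank-lieb}. Lemma \ref{lem-eigen} is in the spirit of the complemented
Golden--Thompson inequalities \cite{hiai-petz}. The case $\alpha=1/2$ was suggested to us by Uhlmann's
theorem for measured divergences \cite{fff}. In the examples, hiding a state among copies of $\sigma$
is the convex split of Ref.\ \cite{convex-split}, spreading it over many scales is borrowed from
embezzlement \cite{embezzle}, and using anticommuting signs to get a sparse matrix with two
eigenvalues is modelled on Ref.\ \cite{huang}.

\appendix

\section{Lemmata}
\label{lemmata}

\begin{lemma}
\label{lem-eigen}
Let $K$ and $Z$ be strictly positive, and let $\lambda_k$ denote the $k$th largest eigenvalue. For
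every $k$,
\beq
\lambda_k\big(K^{1/2}ZK^{1/2}\big)\leqslant\lambda_k\big[\exp(\log K+Z-\eye)\big].
\enq
\end{lemma}
\begin{proof}
For a unit vector $\xi$, Jensen's inequality gives
$\bra\xi K^{-1}\ket\xi\geqslant\exp(-\bra\xi\log K\ket\xi)$. Together with $t\leqslant e^{t-1}$, this
shows that
\beq
\frac{\bra\xi Z\ket\xi}{\bra\xi K^{-1}\ket\xi}\leqslant\exp\bra\xi(\log K+Z-\eye)\ket\xi.
\enq
On both sides, minimize over the unit vectors of a $k$-dimensional subspace and then maximize over
the subspace. The substitution $\xi\propto K^{1/2}\zeta$ turns the left side into the Rayleigh quotient
of $K^{1/2}ZK^{1/2}$ at $\zeta$. The Courant--Fischer theorem finishes the proof.
\end{proof}

The next lemma reduces to the trace inequality of Ref.\ \cite{sharma} when $H=0$.

\begin{lemma}
\label{lem-weighted}
In the setting of Theorem \ref{thm-bound}, with $\Pi\equiv\Pi_\rho$, every Hermitian $H$ satisfies
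\beq
\tr\Pi\exp(\Omega+\Pi H\Pi)\leqslant\tr Ye^H.
\enq
\end{lemma}
\begin{proof}
Call the left side $\Lambda$. The density matrix $\omega\equiv\Pi\exp(\Omega+\Pi H\Pi)/\Lambda$ has
support projector $\Pi$, and $\log\Lambda=\tr\omega(\Omega+H-\log\omega)$. Put $\mu\equiv\cN(\rho)$ and
$\nu\equiv\cN(\sigma)$, and let $V$ be an isometry with $\cN^\dag(K)=V^\dag(K\otimes\eye)V$. Then
\beq
\label{supports}
\Pi\leqslant\Pi_\sigma,\qquad\Pi_\mu\leqslant\Pi_\nu,\qquad(\Pi_\mu\otimes\eye)V\Pi=V\Pi.
\enq
The second relation holds because $\rho$ is bounded by a multiple of $\sigma$, and the third because
$\tr[(\eye-\Pi_\mu)\otimes\eye]V\rho V^\dag=0$. Define
\beq
J(z)\equiv e^{zH/2}\sigma^{z/2}V^\dag\big(\nu^{-z/2}\mu^{z/2}\otimes\eye\big),\qquad
g(z)\equiv\tr\omega^{1/2}J(z)V\omega^{(1-z)/2}.
\enq
The function $g$ is entire and bounded on the strip. By \eqref{supports}, $g(0)=1$ and
\beq
2g'(0)=\tr\omega\left[H+\log\sigma+\cN^\dag(\log\mu-\log\nu)-\log\omega\right]=\log\Lambda.
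\enq
Since $J(it)$ is a contraction, $|g(it)|\leqslant1$. The Cauchy--Schwarz inequality gives
\beq
|g(1+it)|^2\leqslant\|J(1+it)\|_2^2=\tr Y_te^H,\qquad
Y_t\equiv\sigma^{\frac{1+it}2}\cN^\dag\big(\nu^{-\frac{1+it}2}\mu\,\nu^{-\frac{1-it}2}\big)\sigma^{\frac{1-it}2}.
\enq
From \eqref{hirschman} and the concavity of the logarithm,
\beq
\frac2\theta\log|g(\theta)|\leqslant\log\int_{-\infty}^\infty\beta_\theta(t)\,\tr Y_te^H\,dt.
\enq
As $\theta\downarrow0$, the left side tends to $\log\Lambda$. The right side tends to $\log\tr Ye^H$,
because the $Y_t$ are density matrices and $Y=\int\beta_0(t)Y_t\,dt$.
\end{proof}

\begin{lemma}
\label{lem-phi}
For $y\in(0,1]$,
\begin{gather}
\label{dual}
\Phi_\alpha(y)=\max_{w>0}\Big[\kappa\log\frac{ew}\kappa-\log(1-y+ye^w)\Big],\\
\label{sandwich}
-\log\left[y+(1-y)e^{-\kappa}\right]\leqslant\Phi_\alpha(y)\leqslant-\log y.
\end{gather}
The function $\Phi_\alpha$ is continuous and decreasing. As $y\uparrow1$,
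$\Phi_\alpha(y)\sim(1-e^{-\kappa})(1-y)$. As $y\downarrow0$,
$\Phi_\alpha(y)-\kappa\log\log(1/y)\to\kappa\log(e/\kappa)$.
\end{lemma}
\begin{proof}
For $p\in(0,1]$ and $w>0$, we have
\beq
d(p\|y)\geqslant pw-\log(1-y+ye^w),\qquad pw-\kappa\log p\geqslant\kappa\log\frac{ew}\kappa.
\enq
The first is an equality at $p=p(w)\equiv ye^w/(1-y+ye^w)$, and the second when $pw=\kappa$. Since
$wp(w)$ increases continuously from $0$ to $\infty$, both equalities hold for one pair $(p,w)$. Adding
the inequalities proves \eqref{dual}. Taking $w=\kappa$ in \eqref{dual} and $p=1$ in \eqref{phi} gives
\eqref{sandwich}. By \eqref{dual}, $\Phi_\alpha$ is decreasing and convex, hence continuous on $(0,1)$.
Continuity at $1$ follows from \eqref{sandwich}.

For $y\uparrow1$, the choice $p=1-e^{-\kappa}(1-y)$ matches the lower bound in \eqref{sandwich} to
first order. For $y\downarrow0$, put $\ell\equiv\log(1/y)$. The choices $p=\kappa/\ell$ in \eqref{phi}
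and $w=\ell-\log\ell$ in \eqref{dual} both give $\kappa\log(e\ell/\kappa)$ up to a vanishing error.
\end{proof}

\section{Proof of Lemma \ref{lem-family}}
\label{fermions}

\emph{The space.} Let $\cH$ be the space of $m\equiv pn$ fermions in $n$ modes, with annihilation
operators $c_1,\dots,c_n$. Its occupation basis $\ket j$ is indexed by the $m$-element subsets $j$ of
$\{1,\dots,n\}$, so $D=\binom nm$. Let $\cD$ dephase in this basis, and put
\beq
c\equiv\frac1{\sqrt n}\sum_{l=1}^nc_l,\qquad P\equiv c^\dag c.
\enq
Then $P$ is a projector and $\bra jP\ket j=p$. Call $j'$ a neighbour of $j$ if $|j'\setminus j|=1$.
We have $|\bra{j'}P\ket j|=1/n$ for each of the $m(n-m)$ neighbours of $j$, and all other off-diagonal
entries vanish.

\emph{The states.} For an $m$-element subset $a$, let $\Gamma_k$ project onto the span of the
$\ket j$ with $|j\setminus a|=k$. We call $k$ the level of $j$. The rank of $\Gamma_k$ is
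$D_k\equiv\binom mk\binom{n-m}k$. Define
\beq
\label{rho-a}
\rho_a\equiv\Big(1-\frac1n\Big)\frac1{pL}\sum_{k=0}^{L-1}\frac{P\Gamma_kP}{D_k}+\frac\sigma n.
\enq
As $\tr P\Gamma_k=pD_k$, this is a strictly positive density matrix with
$\tr P\rho_a\geqslant1-1/n$. The average of $\Gamma_k/D_k$ over $a$ is $\eye/D$, and
$P/(pD)=\sigma P/y$. This proves (a).

\emph{The dephased states.} The map $\ketbra j\mapsto\cD(P\ketbra jP)/p$ is a random walk. It stays at
$j$ with probability $p$, and otherwise moves to a uniformly chosen neighbour. It commutes with
permutations of the modes, so $\cD(\rho_a)=\sum_k\gamma_k\Gamma_k$, with $\gamma_k>0$ independent of
$a$. If $j$ has level $k$, the fraction of its neighbours that have level $k+1$ is
\beq
\varphi_k\equiv\Big(1-\frac km\Big)\Big(1-\frac k{n-m}\Big),
\enq
which tends to $1$ for fixed $k$. So for $1\leqslant k\leqslant L-1$, level $k$ keeps the mass $p/L$ and
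receives $(1-p)/L$ from level $k-1$, up to $o(1)$. Also $\gamma_{k+1}\leqslant1/D_{k+1}$ and
$D_k/D_{k+1}\to0$. Therefore
\beq
\label{gammas}
D_k\gamma_k\to\frac1L,\qquad\delta_k\equiv\frac{\gamma_{k+1}}{\gamma_k}\to0\qquad(1\leqslant k\leqslant L-1).
\enq

\emph{Reduction to planes.} Write $c=\sqrt p\,u+\sqrt{1-p}\,v$, where
\beq
u\equiv\frac1{\sqrt m}\sum_{l\in a}c_l,\qquad v\equiv\frac1{\sqrt{n-m}}\sum_{l\notin a}c_l.
\enq
The level counts the particles outside $a$, so it commutes with $u^\dag u$ and $v^\dag v$. Let $E_k$ be
the subspace of level $k$ in which the mode $u$ is occupied and the mode $v$ is empty. Completing $u$
and $v$ to orthonormal systems of modes inside and outside $a$, we find
\beq
\dim E_k=\binom{m-1}{m-k-1}\binom{n-m-1}k=\varphi_kD_k.
\enq
For each $k$ with $1\leqslant k\leqslant L-1$, choose an orthonormal basis of $E_k$. To a basis vector
$\xi$ attach $\xi'\equiv v^\dag u\,\xi$. This is a unit vector of level $k+1$ in which $u$ is empty and
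$v$ is occupied. Since $v^\dag u$ is isometric on $E_k$, the planes $\mathrm{span}\{\xi,\xi'\}$ are
mutually orthogonal. Moreover,
\beq
P\xi=\sqrt p\,c^\dag u\,\xi=\sqrt p\,\psi,\qquad\psi\equiv\sqrt p\,\xi+\sqrt{1-p}\,\xi'.
\enq
As $P^2=P$, each plane is invariant under $P$, and $P=\ketbra\psi$ there. Each plane is also invariant
under all the $\Gamma_l$. So every matrix in (b) and (c) is a direct sum of its restrictions to the
planes and to their joint orthogonal complement.

By \eqref{rho-a} and \eqref{gammas}, on a plane coming from $E_k$ we have
\beq
\label{blocks}
\rho_a=\gamma_k\big[\ketbra\psi+o(1)\big],\qquad
\cD(\rho_a)=\gamma_k\big[\ketbra\xi+\delta_k\ketbra{\xi'}\big].
\enq
In the basis $\xi,\xi'$, these matrices depend on the plane only through $k$, and not on $a$, so all
errors are uniform. The weights $\gamma_k$, summed over all the planes, give
\beq
\label{total}
\sum_{k=1}^{L-1}\varphi_kD_k\gamma_k=1-\frac1L+o(1).
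\enq

\emph{Proof of (b).} We have $\bra\psi G^{1/2}\ket\xi=\sqrt{y/p}\,\sqrt p=\sqrt y$. By \eqref{blocks}
and the continuity of the fidelity, each plane contributes $\gamma_k[\sqrt y+o(1)]$. The complement
contributes a nonnegative amount, and \eqref{total} gives (b).

\emph{Proof of (c).} Let $X_a\equiv\exp[\log G'+\log\cD(\rho_a)]$. On a plane coming from $E_k$,
\beq
X_a=\gamma_k\exp\big[\log G'+(\log\delta_k)\ketbra{\xi'}\big].
\enq
In the basis $\xi,\xi'$, the second diagonal entry of the exponent tends to $-\infty$, and the other
entries converge. So one eigenvalue tends to $-\infty$. The other tends to
\beq
\bra\xi\log G\ket\xi=p\log\frac yp+(1-p)\log\frac{1-y}{1-p}=-d(p\|y),
\enq
and its eigenprojector tends to $\ketbra\xi$. Hence $X_a=\gamma_k[e^{-d(p\|y)}\ketbra\xi+o(1)]$ on the
plane. Since $|\langle\xi|\psi\rangle|^2=p$,
\beq
Q_\alpha\big(\ketbra\psi,e^{-d(p\|y)}\ketbra\xi\big)=q.
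\enq
By the continuity and homogeneity of $Q_\alpha$ and by \eqref{total}, the planes together contribute
$(1-1/L)q+o(1)$ to $Q_\alpha(\rho_a,X_a)$.

On the complement, \eqref{blocks} and \eqref{total} show that $\rho_a$ and $\cD(\rho_a)$ both have
trace $1/L+o(1)$. As $\log G'\leqslant(\log\|G'\|)\eye$, the trace of $X_a$ there is at most
$\|G\|/L+o(1)$. By \eqref{trivial}, the complement contributes at most $\|G\|^{1-\alpha}/L+o(1)$.
Since $\|G\|\geqslant1$ depends only on $p$ and $y$, this proves (c). \qed

\end{document}
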